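\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\RRo}{\mathcal{R}^{o}}
\newcommand{\Om}{\Omega}
\newcommand{\Ad}{\mathbf{a}^{\dagger}}
\newcommand{\ad}{a^{\dagger}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\AllZ}{\textsc{All-Zero}}
\newcommand{\AllG}{\textsc{All-General}}

\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{df}[thm]{Definition}{\bfseries}{\rmfamily}
\allowdisplaybreaks

\begin{document}
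\title{The Game Changer Problem in Subquadratic Time: Pricing All Target Equilibria at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Game Changer Problem in Subquadratic Time}
\institute{}
\maketitle

\begin{abstract}
In the game changer problem of Han, Wu, Cheng and Zhu, a designer chooses a pure target profile and moves all rewards into a finite set so that the target becomes the only equilibrium, maximizing the value of the target minus the $L_1$ change. With $N$ action profiles and $m$ admissible rewards, their time bound for two-player zero-sum games is $\Oh(N(N+m)\log m)$. We solve the same problem exactly in time $\Ot(m+N^{3/2})$ for arbitrary real data, and in time $\Ot(m+N^{5/4})$ when the range of the reward set is at most polynomially larger than its smallest gap. In the latter case we link the exponent $5/4$ to the $(\min,+)$-product by two reductions, and a recent subcubic product algorithm lowers it to $1.2498$ in expectation. For installing a strict dominant strategy equilibrium in a general-sum game, we reduce the time from quadratic to nearly linear in the input size.
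\end{abstract}

\section{Introduction}

We study how quickly an administrator can decide which behavior to induce in a game whose payoffs she may rewrite. Think of a manager who revises a pay table and may only use amounts from an official pay scale $\Om$. Every joint action of the employees has some value to her. It also has a price, namely the smallest total revision that makes it the only equilibrium. She wants the joint action for which value minus price is largest. Han, Wu, Cheng and Zhu~\cite{han} call this the game changer problem.

Let $N$ be the number of joint actions and let $m=|\Om|$. For two-player zero-sum games, the main theorem of~\cite{han} prices one target in time $\Oh((N+m)\log m)$. It solves the whole problem by repeating this computation $N$ times. Sharing the obvious work between targets gives $\Ot(Nm)$, which is still quadratic in the input size when $m$ is comparable to $N$. The obstacle is that, on an unevenly spaced scale, the price of a target need not be a unimodal function of the reward assigned to it. Binary search therefore does not find the best reward.

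We show that the best reward can nevertheless be located. Fix a target and a tentative reward for it, and compare the number of entries that must be raised with the number that must be lowered. The optimum can lie far from the point where these counts balance only if the elements of $\Om$ cluster geometrically around the optimum. Such clustering is limited by the \emph{spread} of $\Om$, the ratio of its range to its smallest gap. The spread is polynomial, for instance, whenever $\Om$ consists of polynomially bounded integers.

Our contributions are as follows.
\begin{itemize}
\item For two-player zero-sum games, we price all $N$ targets and solve the game changer problem exactly in time $\Ot(m+N^{3/2})$ for arbitrary real data, and $\Ot(m+N^{5/4})$ for polynomial spread (Theorem~\ref{thm:main}). The algorithm is deterministic and uses no fast matrix products.
\item An $\Oh(t^{\tau})$ algorithm for the $(\min,+)$-product of $t\times t$ matrices lowers the exponent $5/4$ to $1+1/(10-2\tau)$ (Theorem~\ref{thm:fast}). With the algorithms of Alman and Vassilevska Williams~\cite{avw}, the exponent becomes $1.2498$ in expectation for polynomial spread, and $1.24994$ deterministically for polynomially bounded integers.
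\item Conversely, an exponent $\gamma\ge1$ for polynomially bounded integer games gives exponent $2\gamma+\frac12$ for minimum-weight triangle (Corollary~\ref{cor:hard}). Thus every algorithm that beats $5/4$ yields a subcubic algorithm for that problem. This holds even if all gaps of $\Om$ agree within a factor $1+\eta$, whereas equal gaps permit nearly linear time.
\item For $n$-player general-sum games, where the target is installed as a strict dominant strategy equilibrium as in~\cite{han}, we solve the whole problem in time $\Oh((m+nN)\log^2(N+m))$ for arbitrary real data (Theorem~\ref{thm:general}). Up to the logarithmic factor, this is the size of the input.
\end{itemize}
The two reductions meet at $\gamma=5/4$ and $\tau=3$. They do not determine the exact exponent of the zero-sum problem, which we leave open.

\section{Related Work}

The closest work is~\cite{han}, and its Theorem~5 and the general-sum counterpart are the best previous bounds that we know for this problem. We take from it the model, the feasibility conditions, and two structural observations. First, once the reward of the target is fixed, every other entry is optimized by rounding and clipping. Second, the general-sum constraints split by player and opponent profile. Our improvement concerns the choice of the target, since one prescribed zero-sum target is already handled there in nearly linear time.

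Other work on changing payoffs includes $k$-implementation~\cite{mt}, redesign against no-regret learners~\cite{ma}, and game engineering by mathematical programming~\cite{eshoa}. Wu et al.~\cite{wu} install a prescribed, possibly mixed, unique equilibrium in a zero-sum game with continuous rewards. Finding a strict saddlepoint that already exists is a different task, which takes time linear in the side length of the matrix~\cite{dhjkw,dallant}.

The $(\min,+)$-product, minimum-weight triangle and all-pairs shortest paths are equivalent under subcubic reductions~\cite{vww}. They were long conjectured to need essentially cubic time, and this was refuted in~\cite{avw}. We use the product as a black box and quote the exponents of~\cite{avw} for concreteness. Later product algorithms, such as~\cite{sy,ez}, can be substituted in their respective models. Our other tools are also borrowed: extreme-point queries on convex hulls~\cite{ph,dk}, range trees~\cite{bentley}, and the practice of reserving matrix products for the heavy part of an instance~\cite{ayz}. Lemma~\ref{lem:local} is in the spirit of proximity theorems for integer optimization~\cite{hs}, but concerns an irregular grid.

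\section{Problem Setup}

There are $n$ players, each with at least two actions. The set of profiles is $\Ac=\Ac_1\times\dots\times\Ac_n$, and $N=|\Ac|$. The input consists of the original rewards $\RRo$, a table of values $V:\Ac\to\mathbb{R}$, and a finite set $\Om=\{\omega_1<\dots<\omega_m\}$. The time to sort $\Om$ is included in all our bounds.

\begin{df}[Price of a Target]
Let $\Ad\in\Ac$, and let $\RR$ have all its entries in $\Om$. In the two-player zero-sum case, $\RR$ is the reward matrix of the row player, and it \emph{installs} $\Ad=(i,j)$ if
\[
\RR(i',j)<\RR(i,j)<\RR(i,j')\qquad\text{for all } i'\ne i,\ j'\ne j .
\]
In the general-sum case, $\RR=(\RR_1,\dots,\RR_n)$ \emph{installs} $\Ad$ if
\[
\RR_i(a_i,a_{-i})<\RR_i(\ad_i,a_{-i})\qquad\text{for all } i\in[n],\ a_i\ne\ad_i,\ a_{-i}\in\Ac_{-i}.
\]
The \emph{price} $C(\Ad)$ is the minimum of $\|\RR-\RRo\|_1$ over all $\RR$ that install $\Ad$.
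\end{df}

In both cases an installed target is the unique Nash equilibrium. The game changer problem is to find a maximizer of
\begin{equation}\label{eq:problem}
\max_{\Ad\in\Ac}\; V(\Ad)-C(\Ad)
\end{equation}
together with a cheapest $\RR$ that installs it. The two cases are problems (3) and (14) of~\cite{han}. They are feasible exactly when $m\ge3$ and $m\ge2$, respectively, and we assume this throughout.

Arithmetic operations and comparisons have unit cost, as in the analysis of~\cite{han}. On integer inputs of magnitude $N^{\Oh(1)}$, our computations need only $\Oh(\log N)$-bit numbers and run on a word RAM. The notation $\Ot$ hides powers of $\log(N+m)$. We write
\[
\sigma=\frac{\omega_m-\omega_1}{\min_k(\omega_{k+1}-\omega_k)},\qquad L=\lceil\log_2\sigma\rceil ,
\]
and say that $\Om$ has \emph{polynomial spread} if $\sigma\le(N+m)^{\Oh(1)}$.

For a real $y$, let $\rho(y)$ be the index of the nearest element of $\Om$, taking the smaller index in a tie. Put
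\[
e(y)=|y-\omega_{\rho(y)}|,\qquad \up y=y+e(y),\qquad \lo y=y-e(y),\qquad \pos{y}=\max\{y,0\}.
\]

\begin{lem}[Cost of One Entry]\label{lem:entry}
Let $y\in\mathbb{R}$ and $t\in[m]$.
\begin{enumerate}
\item[(a)] We have $\omega_t\ge\up y$ if $t>\rho(y)$, and $\omega_t\le\up y$ otherwise. We have $\omega_t\le\lo y$ if $t<\rho(y)$, and $\omega_t\ge\lo y$ otherwise.
\item[(b)] The following identities hold:
\begin{align*}
\min_{k\ge t}|y-\omega_k|&=e(y)+\pos{\omega_t-\up y},\\
\min_{k\le t}|y-\omega_k|&=e(y)+\pos{\lo y-\omega_t},\\
|y-\omega_t|&=e(y)+\pos{\omega_t-\up y}+\pos{\lo y-\omega_t}.
\end{align*}
\end{enumerate}
\end{lem}
\begin{proof}
The open interval $(\lo y,\up y)$ contains no element of $\Om$, and $\omega_{\rho(y)}$ equals $\lo y$ or $\up y$. This gives (a). If $t\le\rho(y)$, both sides of the first identity equal $e(y)$. If $t>\rho(y)$, both equal $\omega_t-y$. The second identity is symmetric. In the third, both sides equal $y-\omega_t$, $e(y)$ or $\omega_t-y$ when $t$ is smaller than, equal to or larger than $\rho(y)$, respectively. \qed
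\end{proof}

We also need a standard data structure, whose construction is recalled in the appendix.

\begin{lem}[Range Queries]\label{lem:range}
Points $P_1,\dots,P_t$ in dimension at most three can be preprocessed in time $\Oh(t\log^2(2t))$ so that, given a vector $v$ and an interval $I\subseteq[t]$, the value $\min_{k\in I}\langle v,P_k\rangle$ is found in time $\Oh(\log^2(2t))$.
\end{lem}

\section{Game Changer on Two-Player Zero-sum Games}

Write $x_{ij}=\RRo(i,j)$, $r_{ij}=\rho(x_{ij})$ and $d=\min\{|\Ac_1|,|\Ac_2|\}$, so that $d\le\sqrt N$. The reward of an installed target must be $\omega_k$ for some $k\in\Lambda=\{2,\dots,m-1\}$. We call such a $k$ a \emph{level}.

Fix a target $(i,j)$ and a level $k$. The remaining entries of row $i$ must be at least $\omega_{k+1}$, the remaining entries of column $j$ must be at most $\omega_{k-1}$, and all other entries are free in $\Om$. By Lemma~\ref{lem:entry}(b),
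\begin{equation}\label{eq:price}
C(i,j)=E+\min_{k\in\Lambda}\Phi_{ij}(k),\qquad E=\sum_{i',j'}e(x_{i'j'}),
\end{equation}
where $\Phi_{ij}=U_{ij}+D_{ij}$ and
\begin{align}
U_{ij}(k)&=\pos{\omega_k-\up x_{ij}}+\sum_{j'\ne j}\pos{\omega_{k+1}-\up x_{ij'}},\label{eq:U}\\
D_{ij}(k)&=\pos{\lo x_{ij}-\omega_k}+\sum_{i'\ne i}\pos{\lo x_{i'j}-\omega_{k-1}}.\label{eq:D}
\end{align}
Every term of $U_{ij}$ is nondecreasing in $k$, and every term of $D_{ij}$ is nonincreasing. To compare the two effects, define
\[
u_i(k)=|\{j':r_{ij'}\le k\}|,\qquad w_j(k)=|\{i':r_{i'j}\ge k\}|.
\]
The \emph{imbalance} $\Delta_{ij}(k)=u_i(k)-w_j(k)$ is nondecreasing in $k$. For an integer $c$, let $\kappa_c(i,j)$ be the first level with $\Delta_{ij}(k)\ge c$, or $m$ if there is none. The next lemma is the basis of our speedup.

\begin{lem}[Localization]\label{lem:local}
Let $s$ be an integer with $1\le s\le d$, and let $B=\lfloor 2dL/s\rfloor+2$. Every minimizer $\ell\in\Lambda$ of $\Phi_{ij}$ satisfies
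\[
\kappa_{1-s}(i,j)-B\;\le\;\ell\;\le\;\kappa_s(i,j)+B .
\]
\end{lem}
\begin{proof}
We omit the indices $i,j$. For levels $k<k'$ we claim that
\begin{align}
\Phi(k')-\Phi(k)&\ge u(k)\,(\omega_{k'}-\omega_{k+1})-w(k)\,(\omega_{k'}-\omega_{k-1}),\label{eq:right}\\
\Phi(k)-\Phi(k')&\ge w(k')\,(\omega_{k'-1}-\omega_{k})-u(k')\,(\omega_{k'+1}-\omega_{k}).\label{eq:left}
\end{align}
Both follow from Lemma~\ref{lem:entry}(a). Consider a term of $U$ whose entry $y$ has $\rho(y)\le k$, so that $\up y\le\omega_{k+1}$. This term is at most $\omega_{k+1}-\up y$ at level $k$ and at least $\omega_{k'}-\up y$ at level $k'$. There are $u(k)$ such terms, and the other terms of $U$ do not decrease. A term of $D$ with $\rho(y)<k$ vanishes at both levels. Each of the other $w(k)$ terms of $D$ drops by at most $\omega_{k'}-\omega_{k-1}$. This proves~\eqref{eq:right}.

Similarly, each of the $w(k')$ terms of $D$ with $\rho(y)\ge k'$ is at least $\lo y-\omega_k$ at level $k$ and at most $\lo y-\omega_{k'-1}$ at level $k'$. A term of $U$ with $\rho(y)>k'$ vanishes at both levels, and each of the other $u(k')$ terms grows by at most $\omega_{k'+1}-\omega_k$. This proves~\eqref{eq:left}.

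For the upper bound, put $\kappa=\kappa_s$ and assume $\ell\ge\kappa+2$, since otherwise there is nothing to prove. Let $\kappa\le k\le\ell-2$. As $\Phi(\ell)\le\Phi(k)$, inequality~\eqref{eq:right} gives
\[
u(k)\,(\omega_\ell-\omega_{k+1})\le w(k)\,(\omega_\ell-\omega_{k-1}).
\]
Since $u(k)\ge w(k)+s$, the left side is positive, and so $w(k)>0$. Also $w(k)\le|\Ac_1|$ and $w(k)<u(k)\le|\Ac_2|$, so $w(k)\le d$. Hence
\[
\frac{\omega_\ell-\omega_{k-1}}{\omega_\ell-\omega_{k+1}}\ge\frac{u(k)}{w(k)}\ge1+\frac sd\ge2^{s/d}.
\]
The product of these inequalities over $k=\kappa,\dots,\ell-2$ telescopes to
\[
2^{(\ell-\kappa-1)s/d}\le
\frac{(\omega_\ell-\omega_{\kappa-1})(\omega_\ell-\omega_{\kappa})}{(\omega_\ell-\omega_{\ell-2})(\omega_\ell-\omega_{\ell-1})}\le\sigma^2\le2^{2L}.
\]
Thus $\ell-\kappa-1\le\lfloor2dL/s\rfloor$.

For the lower bound, put $\kappa=\kappa_{1-s}$ and assume $\ell\le\kappa-3$. For $\ell+2\le k\le\kappa-1$ we have $w(k)\ge u(k)+s$. Applying~\eqref{eq:left} to the levels $\ell<k$ gives, in the same way, $0<u(k)\le d$ and
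\[
\frac{\omega_{k+1}-\omega_\ell}{\omega_{k-1}-\omega_\ell}\ge\frac{w(k)}{u(k)}\ge2^{s/d}.
\]
The product of these $\kappa-\ell-2$ ratios telescopes to at most $\sigma^2$. Thus $\kappa-\ell-2\le\lfloor2dL/s\rfloor$. \qed
\end{proof}

\subsection{Algorithm \AllZ}

Lemma~\ref{lem:local} leaves three intervals to search. The \emph{core} $[\kappa_{1-s},\kappa_s-1]$ consists of the levels with $|\Delta_{ij}|<s$. On each side of it lies a \emph{fringe} of $\Oh(B)$ levels. The core may be long, so we need to search it without visiting each level.

We first separate the contributions of the row and the column. Define
\begin{align}
f_i(k)&=\sum_{j'}\pos{\omega_{k+1}-\up x_{ij'}}=u_i(k)\,\omega_{k+1}-\sum_{j':\,r_{ij'}\le k}\up x_{ij'},\label{eq:f}\\
g_j(k)&=\sum_{i'}\pos{\lo x_{i'j}-\omega_{k-1}}=\sum_{i':\,r_{i'j}\ge k}\lo x_{i'j}-w_j(k)\,\omega_{k-1},\label{eq:g}
\end{align}
where the second forms come from Lemma~\ref{lem:entry}(a). The functions $\Phi_{ij}$ and $f_i+g_j$ differ only in the two terms of the entry $x_{ij}$. Put $\theta^+(k)=\omega_{k+1}-\omega_k$ and $\theta^-(k)=\omega_k-\omega_{k-1}$. Applying Lemma~\ref{lem:entry}(a) to those terms gives
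\begin{equation}\label{eq:split}
\Phi_{ij}(k)=
\begin{cases}
f_i(k)+g_j(k)-\theta^+(k)&\text{if }k>r_{ij},\\
f_i(k)+g_j(k)-\theta^-(k)&\text{if }k<r_{ij}.
\end{cases}
\end{equation}

A \emph{piece} of row $i$ is a maximal interval of levels on which $u_i$ is constant. Pieces of column $j$ are defined from $w_j$. A \emph{run} of $(i,j)$ is a nonempty intersection of a piece of row $i$ with a piece of column $j$. Since $u_i$ and $-w_j$ are both nondecreasing, $\Delta_{ij}$ increases by at least one from each run to the next. The core therefore consists of at most $2s-1$ runs. From now on let $\lambda=\log^2(N+m)$.

\begin{lem}[Basic Operations]\label{lem:ops}
After $\Oh((N+m)\lambda)$ preprocessing time, each of the following takes time $\Oh(\lambda)$ for any target $(i,j)$:
\begin{enumerate}
\item[(a)] evaluating $u_i,w_j,f_i,g_j$ and $\Phi_{ij}$ at a level, and finding the pieces that contain it;
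\item[(b)] computing $\kappa_c(i,j)$;
\item[(c)] minimizing $\Phi_{ij}$ over an interval contained in one run.
\end{enumerate}
\end{lem}
\begin{proof}
Sort $\Om$ and compute every $r_{ij}$ by binary search. Sort each row and each column by these indices, and store prefix sums of $\up x$ and $\lo x$. Then (a) takes $\Oh(\log N)$ time by~\eqref{eq:f} and~\eqref{eq:g}, where $\Phi_{ij}$ is obtained from $f_i+g_j$ by replacing two terms. Part (b) is a binary search on the monotone function $\Delta_{ij}$.

For (c), apply Lemma~\ref{lem:range} once to the points $(\omega_{k-1},\omega_k,\omega_{k+1})$, $k\in\Lambda$. Split the given interval into the part below $r_{ij}$, the part above it, and possibly the level $r_{ij}$ itself. By \eqref{eq:f}--\eqref{eq:split}, on each of the first two parts $\Phi_{ij}(k)$ is an affine function of $(\omega_{k-1},\omega_k,\omega_{k+1})$ with known coefficients. Two range queries and one evaluation therefore suffice. \qed
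\end{proof}

When the spread is very large, the fringes are too long to scan. In that case we use the following bound, which does not depend on the spread.

\begin{lem}[Arbitrary Spread]\label{lem:any}
All $N$ prices can be computed in time $\Oh((m+Nd)\lambda)$.
\end{lem}
\begin{proof}
Replacing $(\RRo,\Om)$ by $(-(\RRo)^{\top},-\Om)$ transposes the table of prices. We may therefore assume $|\Ac_1|=d$. Each column then has at most $d+1$ pieces, and each $w_j$ takes values in $\{0,\dots,d\}$. For each row $i$, each $w\in\{0,\dots,d\}$ and each sign, consider
\[
H^{\pm}_{i,w}(k)=f_i(k)-w\,\omega_{k-1}-\theta^{\pm}(k).
\]
Within a piece of row $i$, this function is affine in $(\omega_{k-1},\omega_k,\omega_{k+1})$. Compute its minimum on every piece by one range query, and store these minima, in order, in a binary tree of subtree minima. The total number of queries is at most $2d(d+1)(|\Ac_2|+1)=\Oh(Nd)$. Now $H^\pm_{i,w}$ can be minimized over any interval in time $\Oh(\lambda)$: use range queries for the two end pieces and the tree for the pieces between them.

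Given a target $(i,j)$, evaluate the level $r_{ij}$ directly if it lies in $\Lambda$. The other levels form at most $d+2$ intervals, each inside one piece of column $j$ and on one side of $r_{ij}$. By~\eqref{eq:g} and~\eqref{eq:split}, on each of them $\Phi_{ij}$ equals some $H^\pm_{i,w}$ plus a known constant. Hence each target takes time $\Oh(d\lambda)$. \qed
\end{proof}

Algorithm~\ref{alg:zero} combines the two cases.

\begin{algorithm}
\caption{Algorithm \AllZ}\label{alg:zero}
\begin{algorithmic}
\Require $\RRo$, $\Om$, $V$
\State Preprocess as in Lemma~\ref{lem:ops} and compute $E$.
\If{$L>d$}
  \State Compute all prices by Lemma~\ref{lem:any}.
\Else
  \State $s\gets\lfloor\sqrt{dL}\rfloor$, \quad $B\gets\lfloor2dL/s\rfloor+2$
  \ForAll{$(i,j)\in\Ac$}
    \State $\kappa\gets\kappa_{1-s}(i,j)$, \quad $\kappa'\gets\kappa_s(i,j)$
    \State Minimize $\Phi_{ij}$ over each run in $[\kappa,\kappa'-1]$.
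    \State Evaluate $\Phi_{ij}$ at each level in $[\kappa-B,\kappa-1]\cup[\kappa',\kappa'+B]$.
    \State $C(i,j)\gets E+{}$the smallest value found
  \EndFor
\EndIf
\State Choose $(i,j)$ maximizing $V(i,j)-C(i,j)$, and scan $\Lambda$ for a minimizer $k$ of $\Phi_{ij}$.
\State Set $\RR(i,j)=\omega_k$ and move every other entry to its nearest permitted value.
\State \Return $(i,j)$ and $\RR$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For two-player zero-sum games, Algorithm \AllZ{} computes all $N$ prices and solves~\eqref{eq:problem} in time
\[
\Oh\Big(\big(m+N\min\{d,\sqrt{dL}\}\big)\log^2(N+m)\Big).
\]
This is $\Ot(m+N^{3/2})$ for arbitrary real data, and $\Ot(m+N^{5/4})$ if $\Om$ has polynomial spread.
\end{thm}
\begin{proof}
Note that $L\ge1$ because $m\ge3$. At most $d$ doublings either determine $L$ or show that $L>d$. In the latter case Lemma~\ref{lem:any} applies. Otherwise $1\le s\le d$, so the computed prices are correct by Lemma~\ref{lem:local} and~\eqref{eq:price}. Each target needs $\Oh(s+B)=\Oh(\sqrt{dL})$ of the operations in Lemma~\ref{lem:ops}. The final scan and the construction of $\RR$ take time $\Oh((N+m)\lambda)$. The two special cases follow from $d\le\sqrt N$. \qed
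\end{proof}

\subsection{Acceleration with $(\min,+)$-Products}

The $(\min,+)$-product of two matrices is given by $(X\star Y)_{ij}=\min_k(X_{ik}+Y_{kj})$. By~\eqref{eq:split}, scanning a fringe resembles computing one entry of such a product. The difficulty is that different targets have different fringes. We show that the targets which are expensive to treat by range queries can be arranged in rectangles that share a window of levels.

\begin{thm}\label{thm:fast}
Let $\tau\in[2,3]$ be a rational constant, and suppose that the $(\min,+)$-product of two real $t\times t$ matrices can be computed in time $\Oh(t^\tau)$. Then, for two-player zero-sum games, all prices can be computed and~\eqref{eq:problem} can be solved in time
\[
\Ot\Big(m+N\min\big\{d,\,(dL)^{1/(5-\tau)}\big\}\Big).
\]
A Las Vegas product algorithm gives a Las Vegas algorithm with this expected time.
\end{thm}
\begin{proof}
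If $(dL)^{1/(5-\tau)}\ge d$, use Lemma~\ref{lem:any}. This case includes all $L\ge d^2$, so it can be recognized with $\Oh(N)$ doublings. Otherwise put $s=\lfloor(dL)^{1/(5-\tau)}\rfloor$ and $B=\lfloor2dL/s\rfloor+2$. Then $1\le s\le d$ and $s^2\le dL$, so $s\le B=\Oh(dL/s)$. Search all cores as before, in time $\Ot(Ns)$.

To cover the fringes, define the \emph{windows}
\[
\Lambda_\nu=\Lambda\cap\big[(\nu-1)B,\,(\nu+2)B\big),\qquad \nu=0,\dots,\lfloor m/B\rfloor.
\]
We perform the following once for $c=s$ and once for $c=1-s$. Assign each target $(i,j)$ to the window with index $\nu=\lfloor\kappa_c(i,j)/B\rfloor$. This window contains all levels within distance $B$ of $\kappa_c(i,j)$. By Lemma~\ref{lem:local}, it suffices to minimize every $\Phi_{ij}$ over its assigned window.

Call a row or column \emph{heavy} in $\Lambda_\nu$ if at least $s$ of its entries $y$ have $\rho(y)\in\Lambda_\nu$, and \emph{light} otherwise. A light row or column has at most $s$ pieces that meet the window. Each entry lies in one row and one column, and its index lies in at most three windows. Hence there are at most $6N/s$ pairs consisting of a window and a row or column that is heavy in it. They can be listed in time $\Ot(N)$. We distinguish three kinds of targets, according to their assigned window.

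\smallskip\noindent\emph{Both row and column are light.}
Fewer than $2s$ runs meet the window, so Lemma~\ref{lem:ops} handles the target in time $\Ot(s)$.

\smallskip\noindent\emph{Exactly one of them is heavy.}
For each row $i$ that is heavy in $\Lambda_\nu$ and each sign, apply Lemma~\ref{lem:range} to the points
\[
\big(f_i(k)-\theta^\pm(k),\ \omega_{k-1}\big),\qquad k\in\Lambda_\nu .
\]
For each heavy column $j$, do the same with $(g_j(k)-\theta^\pm(k),\,\omega_{k+1})$. This takes time $\Ot(NB/s)$ in total. Suppose that row $i$ is heavy and column $j$ is light. On a piece of column $j$, and on one side of $r_{ij}$, the value $\Phi_{ij}(k)$ is an affine function of the point stored for row $i$ with the corresponding sign. So $\Oh(s)$ range queries and at most one evaluation at $r_{ij}$ suffice. The case of a heavy column is symmetric.

\smallskip\noindent\emph{Both are heavy.}
Fix $\nu$. A target is assigned to $\nu$ exactly when $\kappa_c(i,j)\le z$ holds for $z=(\nu+1)B-1$ and fails for $z=\nu B-1$. For $z\in\Lambda$,
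\[
\kappa_c(i,j)\le z\quad\Longleftrightarrow\quad w_j(z)\le u_i(z)-c .
\]
For $z<2$ the condition on the left never holds, and for $z\ge m$ it always holds. Assignment to $\nu$ is therefore a conjunction of at most two comparisons, each between a number depending on $j$ and a number depending on $i$. Represent the heavy columns by points in the plane and the heavy rows by the corresponding axis-parallel ranges. Lemma~\ref{lem:rect} in the appendix partitions the targets of the present kind that are assigned to $\nu$ into nonempty rectangles $I\times J$. Each heavy row or column occurs in $\Oh(\log^2N)$ of them. Summing over the rectangles of all windows, we obtain
\begin{equation}\label{eq:rect}
\sum|I||J|\le N,\qquad \sum\big(|I|+|J|\big)=\Ot(N/s).
\end{equation}

Consider one rectangle and put $t=\min\{|I|,|J|,s\}$, so that $t\le B$. Tabulate $f_i$ and $g_j$ on the window for all $i\in I$ and $j\in J$. Over all rectangles this takes time $\Ot(NB/s)$. Divide $I$ and $J$ into groups of size $t$, and the window into segments of $t$ consecutive levels. Pad incomplete groups and segments by repetition. For each row group, column group, segment $S$ and sign, one $t\times t$ product gives
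\[
\min_{k\in S}\Big(\big(f_i(k)-\theta^\pm(k)\big)+g_j(k)\Big)
\]
for all $i,j$ in the two groups. By~\eqref{eq:split}, one of the two signs gives $\min_{k\in S}\Phi_{ij}(k)$ unless $r_{ij}\in S$. Each target has at most one such exceptional segment, which we scan in time $\Ot(s)$.

The products for this rectangle, including the reading of their outputs, take time $\Oh(|I||J|B\,t^{\tau-3})$. If $t=s$, this is $\Oh(|I||J|Bs^{\tau-3})$. Otherwise $t=\min\{|I|,|J|\}<s$, and it is $\Oh((|I|+|J|)Bs^{\tau-2})$ because $\tau\ge2$. By~\eqref{eq:rect}, all products together take time $\Ot(NBs^{\tau-3})$.

\smallskip
Since $1/s\le s^{\tau-3}$, the total time is
\[
\Ot\big(m+Ns+NBs^{\tau-3}\big)=\Ot\big(m+Ns+N\,dL\,s^{\tau-4}\big)=\Ot\big(m+N(dL)^{1/(5-\tau)}\big).
\]
The best target and its matrix are then recovered as in Algorithm~\ref{alg:zero}. For a Las Vegas product algorithm, add up the expected times of the calls. \qed
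\end{proof}

Alman and Vassilevska Williams~\cite[Theorem~2]{avw} compute the $(\min,+)$-product of $t\times t$ real matrices by a Las Vegas algorithm in expected time $\Oh(t^{2.998})$. For integer entries of magnitude $t^{\Oh(1)}$, they give a deterministic word-RAM algorithm with time $\Oh(t^{2.9995})$.

\begin{cor}\label{cor:fast}
If $\Om$ has polynomial spread, the two-player zero-sum problem has a Las Vegas algorithm with expected time $\Ot(m)+\Oh(N^{1.2498})$. If all input numbers are integers of magnitude $N^{\Oh(1)}$, it has a deterministic word-RAM algorithm with time $\Ot(m)+\Oh(N^{1.24994})$.
\end{cor}
\begin{proof}
In both cases $L=\Oh(\log(N+m))$, so the bound of Theorem~\ref{thm:fast} is $\Ot(m+N^{1+1/(10-2\tau)})$. The first claim follows from $1/4.004<0.2498$.

For the second claim, all matrices to be multiplied have integer entries of magnitude $N^{\Oh(1)}$. If $t\ge N^{0.001}$, this magnitude is $t^{\Oh(1)}$, and we use the deterministic algorithm of~\cite{avw}. For smaller $t$ we multiply directly, in time $\Oh(t^3)=\Oh(t^{2.9995}N^{0.0000005})$. Finally, $1/4.001+0.0000005<0.24994$.

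If $m\le N^2$, the slack in these inequalities absorbs the logarithmic factors of the term in $N$. If $m>N^2$, the whole bound is $\Ot(m)$. \qed
\end{proof}

\subsection{Encoding $(\min,+)$-Products in Games}

Equal spacing makes the problem much easier.

\begin{prop}[Equal Gaps]\label{prop:equal}
If $\Om$ is an arithmetic progression, the two-player zero-sum problem can be solved in time $\Oh((N+m)\log^2(N+m))$.
\end{prop}
\begin{proof}
Here $\omega_k$ is affine in $k$, so every term of~\eqref{eq:U} and~\eqref{eq:D} is convex in $k$. Binary search on the sign of $\Phi_{ij}(k+1)-\Phi_{ij}(k)$ finds a minimizer with $\Oh(\log m)$ evaluations. Each takes time $\Oh(\log N)$ by the proof of Lemma~\ref{lem:ops}. \qed
\end{proof}

We now show that slightly unequal gaps can cancel this convexity over about $\sqrt d$ levels. An arbitrary $(\min,+)$-product can then be written into the prices.

\begin{thm}\label{thm:encode}
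Let $h,K,W$ be positive integers with $K\le h/2$ and $W\le h^{\Oh(1)}$, and put $M=h+2W$. Given $X\in[0,W]^{h\times K}$ and $Y\in[0,W]^{K\times h}$, one can construct with $\Oh(h^2)$ operations a $2h\times2h$ zero-sum game, a set $\Om$ of $K+2$ integers, and numbers $b_{ij}$ such that
\[
C(i,j)=b_{ij}+(X\star Y)_{ij}\qquad\text{for all } i,j\in[h].
\]
Moreover, $\omega_1=0$, all gaps of $\Om$ lie in $[M,\,M\exp(4K^2/h)]$, and all entries of $\RRo$ lie in $[0,\omega_m]$. If $X$ and $Y$ are integral, so are $2\RRo$ and all $2b_{ij}$.
\end{thm}
\begin{proof}
We have $m=K+2$. Index the inner dimension of $X$ and $Y$ by $\Lambda=\{2,\dots,K+1\}$.

\smallskip\noindent\emph{The reward set.}
Set $\omega_1=0$ and define the gaps $\delta_k=\omega_{k+1}-\omega_k$ backwards. Let $\delta_{K+1}=\delta_K=M$. For $k=K,\dots,2$, let
\[
p_k=h-k+1,\qquad q_k=h+k-3,\qquad
\delta_{k-1}=\left\lceil\frac{q_k\delta_{k+1}+\delta_k}{p_k}\right\rceil .
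\]
The remainder $\varepsilon_k=p_k\delta_{k-1}-q_k\delta_{k+1}-\delta_k$ lies in $[0,h)$. Since $p_k>h/2$,
\[
1\le\frac{q_k+1}{p_k}=1+\frac{2k-3}{p_k}\le1+\frac{4K-6}{h}.
\]
The left inequality shows by induction that all gaps are at least $M$. As $M\ge h$, the right inequality gives $\delta_{k-1}\le(1+4K/h)\max\{\delta_k,\delta_{k+1}\}$. Hence all gaps are at most $M\exp(4K^2/h)$.

\smallskip\noindent\emph{The game.}
For $i,j\in[h]$ and $2\le k\le K$, define
\begin{align*}
\alpha_{ik}&=\varepsilon_k+W+X_{i,k+1}-X_{ik}, & y_{ik}&=\tfrac12(\omega_{k+1}+\omega_{k+2}-\alpha_{ik}),\\
\beta_{kj}&=W+Y_{kj}-Y_{k+1,j}, & z_{kj}&=\tfrac12(\omega_{k-1}+\omega_{k}+\beta_{kj}).
\end{align*}
Both $\alpha_{ik}$ and $\beta_{kj}$ lie in $[0,M]$. Therefore $\omega_{k+1}$ is a nearest element of $\Om$ to $y_{ik}$, and $\omega_k$ is a nearest element to $z_{kj}$. It follows that
\begin{equation}\label{eq:gadget}
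\up y_{ik}=\omega_{k+2}-\alpha_{ik}\in[\omega_{k+1},\omega_{k+2}],\qquad
\lo z_{kj}=\omega_{k-1}+\beta_{kj}\in[\omega_{k-1},\omega_k].
\end{equation}
The matrix $\RRo$ has four $h\times h$ blocks, and the two diagonal blocks are zero. Row $i$ of the upper right block consists of $y_{i2},\dots,y_{iK}$ and $h-K+1$ copies of $\omega_m$. Column $j$ of the lower left block consists of $z_{2j},\dots,z_{Kj}$ and $h-K+1$ copies of $\omega_m$.

\smallskip\noindent\emph{The prices.}
For $i,j\in[h]$, equations~\eqref{eq:U} and~\eqref{eq:D} give
\begin{align*}
\Phi_{ij}(k)={}&\omega_k+(h-1)\,\omega_{k+1}+\sum_{l=2}^K\pos{\omega_{k+1}-\up y_{il}}\\
&+(h-K+1)(\omega_m-\omega_{k-1})+\sum_{l=2}^K\pos{\lo z_{lj}-\omega_{k-1}} .
\end{align*}
Pass from level $k$ to level $k+1$, where $2\le k\le K$, and use~\eqref{eq:gadget}. In the first sum, the $k-2$ terms with $l<k$ grow by $\delta_{k+1}$, the term $l=k$ grows by $\alpha_{ik}$, and the others stay zero. In the second sum, the $K-k$ terms with $l>k$ drop by $\delta_{k-1}$, the term $l=k$ drops by $\beta_{kj}$, and the others stay zero. Hence
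\begin{align*}
\Phi_{ij}(k+1)-\Phi_{ij}(k)&=\delta_k+q_k\delta_{k+1}-p_k\delta_{k-1}+\alpha_{ik}-\beta_{kj}\\
&=(X_{i,k+1}+Y_{k+1,j})-(X_{ik}+Y_{kj}).
\end{align*}
So $\Phi_{ij}(k)-X_{ik}-Y_{kj}$ does not depend on $k$. By~\eqref{eq:price}, the claim holds with $b_{ij}=E+\Phi_{ij}(2)-X_{i2}-Y_{2j}$.

All $b_{ij}$ are obtained from row and column sums with $\Oh(h^2)$ operations. The integers in the recurrence have $\Oh(h)$ bits, so each ceiling takes $\Oh(h)$ additions, subtractions and comparisons by long division. The integrality claims follow from the formulas. \qed
\end{proof}

The \emph{minimum-weight triangle} problem asks for $\min_{i,k,j}(X_{ik}+Y_{kj}+Z_{ij})$, given three $h\times h$ matrices. The value table $V$ can play the role of $Z$, so the reduction also applies to algorithms that return only the best target.

\begin{cor}\label{cor:hard}
Fix $\gamma\ge1$ and $\eta>0$.
\begin{enumerate}
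\item[(a)] Suppose that~\eqref{eq:problem} can be solved in time $\Oh(N^\gamma)$ for square zero-sum games in which $\RRo,V,\Om$ are polynomially bounded integers, $m\le N^{1/4}$, and all gaps of $\Om$ agree within a factor $1+\eta$. Then minimum-weight triangle with polynomially bounded integer weights can be solved in time $\Oh(h^{2\gamma+1/2})$.
\item[(b)] Suppose that~\eqref{eq:problem} can be solved in time $\Oh(N^\gamma)$ for square zero-sum games with arbitrary real data and $m\le\sqrt N$. Then minimum-weight triangle with real weights can be solved in time $\Oh(h^{2\gamma})$.
\end{enumerate}
\end{cor}
\begin{proof}
We may assume that $h$ is large. In (a), shift the weights into $[0,W]$ with $W=h^{\Oh(1)}$. In (b), shift and scale them into $[0,W]$ with $W=1$. Divide the indices $k$ into $\lceil h/K\rceil$ groups of size at most $K$, and apply Theorem~\ref{thm:encode} to the submatrices $X',Y'$ of each group. Set $V(i,j)=b_{ij}-Z_{ij}$ for $i,j\in[h]$, and $V=-3W-1$ at all other profiles.

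A target in $[h]^2$ has objective value $-Z_{ij}-(X'\star Y')_{ij}\ge-3W$. Every other target has objective value at most $-3W-1$, since prices are nonnegative. The optimum of~\eqref{eq:problem} is thus minus the weight of the lightest triangle through the group. Each instance has $N=4h^2$.

For (a), take $K=\lfloor c\sqrt h\rfloor$, where $c\in(0,1]$ is a constant with $\exp(4c^2)\le1+\eta$, and double all data. The resulting $\Oh(\sqrt h)$ instances satisfy the hypothesis. For (b), take $K=\lfloor h/2\rfloor$, which gives at most three instances. \qed
\end{proof}

Both exponents of Theorem~\ref{thm:main} therefore correspond to cubic time for minimum-weight triangle: $5/4$ in case (a), and $3/2$ in case (b). A nearly linear algorithm in case (a) would solve that problem in time $\Ot(h^{5/2})$.

\section{Game Changer on General-sum Games}

We turn to strict dominant strategy equilibria with any number of players. A \emph{fiber} is a pair $F=(i,a_{-i})$, and its entries are $x_a=\RRo_i(a,a_{-i})$ for $a\in\Ac_i$. The fibers partition the $nN$ rewards, and every constraint compares two rewards of one fiber. The constraints of $F$ depend on the target only through $\ad_i$.

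Suppose that action $a$ is to be strictly best in $F$ with reward $\omega_k$, where $2\le k\le m$. By Lemma~\ref{lem:entry}(b), the least cost of the fiber in excess of its rounding cost is
\[
\Psi_{F,a}(k)=\pos{\omega_k-\up x_a}+\pos{\lo x_a-\omega_k}+\sum_{a'\ne a}\pos{\lo x_{a'}-\omega_{k-1}}.
\]
Let $E$ now be the sum of $e(y)$ over all $nN$ original rewards $y$. Then
\begin{equation}\label{eq:sep}
C(\Ad)=E+\sum_{i=1}^n c_i(\ad_i),\qquad
c_i(a)=\sum_{a_{-i}\in\Ac_{-i}}\ \min_{2\le k\le m}\Psi_{(i,a_{-i}),a}(k).
\end{equation}

\subsection{Algorithm \AllG}

By~\eqref{eq:sep}, each fiber needs to be visited only once. It remains to treat all actions of a fiber together, without scanning $\Om$.

\begin{lem}[All Actions of a Fiber]\label{lem:fiber}
After $\Oh(m\log^2m)$ preprocessing of $\Om$, the values $\min_k\Psi_{F,a}(k)$ for all $a\in\Ac_i$ can be computed in total time $\Oh(|\Ac_i|\log^2(N+m))$ for any fiber $F$ of player $i$.
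\end{lem}
\begin{proof}
The preprocessing applies Lemma~\ref{lem:range} to the points $(\omega_{k-1},\omega_k)$ for $2\le k\le m$. Given $F$, compute and sort the indices $r_a=\rho(x_a)$, form suffix sums of $\lo x_a$ in this order, and define
\[
G(k)=\omega_k+\sum_{a':\,r_{a'}\ge k}(\lo x_{a'}-\omega_{k-1}).
\]
We use Lemma~\ref{lem:entry}(a). For $k\le r_a$, the first term of $\Psi_{F,a}(k)$ vanishes and the others are nonincreasing in $k$. For $k>r_a$, we have $\Psi_{F,a}(k)=G(k)-\up x_a$. Hence
\begin{equation}\label{eq:fiber}
\min_{2\le k\le m}\Psi_{F,a}(k)=\min\Big\{\Psi_{F,a}(r_a),\ \min_{r_a<k\le m}G(k)-\up x_a\Big\},
\end{equation}
where the first option is omitted if $r_a=1$ and the second if $r_a=m$.

The first option is read from the suffix sums. For the second, cut $\{2,\dots,m\}$ immediately after each index $r_{a'}$. This gives at most $|\Ac_i|+1$ intervals. On each of them $G$ is affine in $(\omega_{k-1},\omega_k)$, so one range query finds its minimum. Every set $\{r_a+1,\dots,m\}$ is the union of a final sequence of these intervals. A single backward pass over the interval minima therefore gives the second option for every $a$. \qed
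\end{proof}

\begin{algorithm}
\caption{Algorithm \AllG}\label{alg:general}
\begin{algorithmic}
\Require $\RRo$, $\Om$, $V$
\State Preprocess $\Om$ as in Lemma~\ref{lem:fiber}, and set all $c_i(a)\gets0$.
\ForAll{fibers $F=(i,a_{-i})$}
  \State Compute~\eqref{eq:fiber} and a minimizer $k_{F,a}$ for all $a\in\Ac_i$.
  \State Add each minimum to the corresponding $c_i(a)$.
\EndFor
\State Choose $\Ad$ maximizing $V(\Ad)-\sum_ic_i(\ad_i)$.
\ForAll{fibers $F=(i,a_{-i})$}
  \State $k\gets k_{F,\ad_i}$, \quad $\RR_i(\ad_i,a_{-i})\gets\omega_k$
  \State $\RR_i(a,a_{-i})\gets\min\{\omega_{k-1},\omega_{\rho(x_a)}\}$ for all $a\ne\ad_i$
\EndFor
\State \Return $\Ad$ and $\RR$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:general}
For $n$-player general-sum games with arbitrary real data, where the target is installed as a strict dominant strategy equilibrium, Algorithm \AllG{} solves~\eqref{eq:problem} in time
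\[
\Oh\big((m+nN)\log^2(N+m)\big).
\]
All $N$ prices are obtained within the same time.
\end{thm}
\begin{proof}
Correctness follows from~\eqref{eq:sep} and Lemma~\ref{lem:fiber}. The range queries return minimizing indices along with the minima (see the appendix), so the levels $k_{F,a}$ are available. The fibers have $nN$ entries in total, so the first loop takes time $\Oh(nN\log^2(N+m))$. Evaluating~\eqref{eq:sep} at all profiles and writing $\RR$ take time $\Oh(nN)$. \qed
\end{proof}

For comparison, the bound of~\cite{han} for this problem is
\[
\Oh\Big(N\Big((m+nN)\log m+m\sum_{i=1}^n|\Ac_{-i}|\Big)\Big).
\]

\section{Appendix}

Both constructions below are standard. We include them to state exactly which published results are used.

\subsection{Range Queries for Linear Functions}

A set of $t$ points in $\mathbb{R}^3$ can be preprocessed deterministically in time $\Oh(t\log(2t))$ so that a point minimizing a given linear function is found in time $\Oh(\log(2t))$. One computes the convex hull~\cite{ph} and its Dobkin--Kirkpatrick hierarchy~\cite{dk}. If the hull has dimension less than three, binary search along its boundary suffices.

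\begin{proof}[of Lemma~\ref{lem:range}]
Build a balanced binary tree on $[t]$. At each node, store the above structure for the points below that node, together with their indices. Each of the $\Oh(\log(2t))$ layers takes time $\Oh(t\log(2t))$. An interval is a disjoint union of the index sets of $\Oh(\log(2t))$ nodes. Querying these nodes gives the minimum and an index that attains it. \qed
\end{proof}

\subsection{Partition into Rectangles}

\begin{lem}\label{lem:rect}
Suppose that we are given points $P_j$ in the plane and axis-parallel, possibly unbounded, rectangular ranges $Q_i$, with $t$ objects in total. In time $\Oh(t\log^2(2t))$, the set $\{(i,j):P_j\in Q_i\}$ can be partitioned into nonempty products $I\times J$ such that each index occurs in $\Oh(\log^2(2t))$ of them.
\end{lem}
\begin{proof}
Use a two-dimensional range tree~\cite{bentley}. It is a balanced tree on the points ordered by their first coordinate, and each node carries a balanced tree of its points ordered by their second coordinate. Ties are broken by index. Each point belongs to $\Oh(\log^2(2t))$ nodes of the secondary trees. The points in each $Q_i$ form a disjoint union of the point sets of $\Oh(\log^2(2t))$ such nodes, which are found in the same time. For each node used by some range, let $J$ index its points and let $I$ index the ranges that use it. \qed
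\end{proof}

\end{document}
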